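# Near-optimality of a single importance-weighted Metropolis chain among tempering schemes with reversible moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance-weighted Metropolis–Hastings runs one chain on a trial distribution and reweights the output. We compare it with all schemes assembled, on a schedule fixed in advance, from reweighting, unbiased resampling, swaps and reversible moves. These include annealed importance sampling, sequential Monte Carlo samplers, and stationary simulated and parallel tempering. The proposals must satisfy a condition that holds for Gaussian and for lazy proposals. We prove that for each such scheme there is a single chain with the same proposals which, started in stationarity and run at the same cost, has at most 18 times the variance, simultaneously for all linearized estimators. Nothing is assumed about the target or the dimension. The trial distribution is built from the occupation measure of the scheme and need not have a closed form. As an application, we find the best error rate that these schemes can achieve on polynomial-tailed targets, given steps of bounded second moment and a condition on the initial draws. The rate is attained by importance-tempered random-walk Metropolis, with a damping factor when the tempered density is improper.

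## 1 Introduction

### 1.1 Importance-weighted Metropolis algorithms

Let $\Pi$ be a probability distribution on a standard Borel space $E$. The main example is $E=\mathbb R^d$ with a density $\pi$. To estimate $\Pi(f)=\int f\,d\Pi$, one can run a Metropolis–Hastings chain $(X_i)$ on a trial distribution $q$ and report

$$\widetilde\Pi_N(f)=\frac{\sum_{i=1}^N f(X_i)w(X_i)}{\sum_{i=1}^N w(X_i)},\qquad w\propto \frac{d\Pi}{dq}. \tag{1}$$

In physics this is called umbrella sampling [25], and the choice $q\propto\pi^\beta$ is importance tempering [10, 13]. Zhou [28] studied the latter for random-walk proposals and radial targets with tails $\|x\|^{-\gamma}$. The continuous-time chain that holds at each state for a time of mean $w$ was shown there to be uniformly ergodic exactly when $d/\gamma<\beta<(\gamma-2)/\gamma$.

That result measures time by accumulated weight, not by iterations, and its range of $\beta$ is empty when $\Pi$ has infinite variance. It also leaves open how much is lost by using tempering in so simple a way. With the same proposals one could change the temperature over time, as in annealed importance sampling (AIS) [18]. One could resample a population, as in sequential Monte Carlo (SMC) [7], or exchange states between temperatures, as in parallel tempering [9]. We ask how much these devices can gain over one reweighted chain.

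Since they typically use a different proposal at each temperature, we allow the single chain to do so as well. With $J=1$ and $q\propto\pi^\beta$, Algorithm 1 is the sampler of [28] started in stationarity.

> **Algorithm 1.** Importance-weighted Metropolis–Hastings.
>
> **Input:** proposal kernels $Q_1,\dots,Q_J$; a *trial* $\mathbf q=(q_1,\dots,q_J)$ of finite measures whose sum $q$ is a probability measure; a length $N$.
>
> Draw $X_1\sim q$.
>
> **For** $i=2,\dots,N$: choose $j$ with probability $(dq_j/dq)(X_{i-1})$, and obtain $X_i$ by one Metropolis–Hastings step with proposal $Q_j$ and target $q_j$.
>
> **Output:** the estimator (1).

### 1.2 Main results

We work with the class of *tempering schemes* in Definition 1. The intermediate distributions are arbitrary but fixed in advance, and moves satisfy detailed balance. Resampling may depend on the whole past, provided that it is unbiased. Only proposals and initial draws are charged. The error of a ratio estimator is measured by the variance of its linearization.

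Our main result, Theorem 1, says that every such scheme is matched by Algorithm 1 up to a factor of 18 in variance per unit cost. Its only hypothesis is a condition on the proposals (Assumption 1). The bound holds for any number of particles and stages, and one trial serves all test functions. That trial records where the scheme spends its effort, so in general it cannot be evaluated. For standard SMC and parallel tempering with lazy kernels, however, the limiting trial is the mixture of the tempered distributions, and the factor is 4 (Corollary 1).

For a fixed estimand and Gaussian steps of size $\sigma\to0$, the factor improves to one, under a tail condition and provided that initial draws are sufficiently rare. The common optimal variance at cost $n$ is then asymptotic to $4\mathcal W^2/(\sigma^2n)$, where $\mathcal W$ is a Wasserstein-1 norm (Theorem 2).

Theorem 1 turns lower bounds for one reversible chain into lower bounds for the whole class. Suppose that $\pi$ has tails $\|x\|^{-d-m}$ and that $|f|\le(1+\|x\|)^k$ with $0\le k<m$. For steps of bounded second moment, and under a condition on the initial draws, Theorem 3 shows that the best worst-case error at cost $n$ has order

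$$r_n=\begin{cases}n^{-1/2}, & m>k+1,\\ n^{-1/2}\log n, & m=k+1,\\ n^{-(m-k)/2}, & m<k+1.\end{cases} \tag{2}$$

Importance tempering with $\beta=1-(k+1)/(d+m)$ attains this rate, with an exponential damping factor in the last two cases. Corollary 2 gives a lower bound for normalizing constants that holds for every unbiased resampling rule.

### 1.3 Related works

The comparisons known to us concern particular pairs of algorithms. Madras and Piccioni [16] related simulated tempering to importance sampling from the mixture of its levels. Zheng [27] compared the spectral gaps of simulated and parallel tempering. Franks and Vihola [8] ordered the asymptotic variances of reweighted and direct reversible chains. Syed et al. [23] compared annealed SMC with parallel tempering in a model where moves mix perfectly. Oberhofer, Dellago and Geissler [19] asked whether nonequilibrium switching can outperform conventional free-energy methods, and examined the question on model systems.

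Lower bounds are available in several other settings. Webber, Aristoff and Simpson [26] found the optimal asymptotic variance of weighted-ensemble splitting around one fixed kernel. Le Fay, Chopin and Vihola [15] gave an SMC lower bound for a particular family of kernels. Guo et al. [12] proved a worst-case lower bound for annealing with exact samples. Our bounds apply to each individual target and allow the intermediate distributions, acceptance rules and resampling to vary together.

Chak et al. [4] optimized the trial distribution of a single Langevin diffusion, explicitly in dimension one. The link between such optimization and optimal transport, which underlies Theorem 2(b), is due to Bouchitté and Buttazzo [3]. Transport bounds on the mean dissipation of a driven diffusion go back to [1]. For heavy-tailed targets, [2, 17, 28] study the convergence of time-changed processes in their own clock.

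Our proof is a Cramér–Rao argument. Related arguments give information bounds for Gibbs samplers [11] and fluctuation–response inequalities [5]. We add two ingredients. The first is a covariance identity that survives reweighting and resampling. The second is a choice of score whose information is controlled by a Metropolis Dirichlet form, however far the particles are from equilibrium.

## 2 Analysis of tempering schemes

### 2.1 Theoretical set-up

For a trial $\mathbf q$, put $\Lambda_j(dx,dy)=q_j(dx)Q_j(x,dy)$, and let $\Lambda_j^\top$ be its image under $(x,y)\mapsto(y,x)$. Algorithm 1 is reversible with respect to $q$, and its Dirichlet form is [24]

$$\mathcal E_{\mathbf q}(g)=\sum_j\mathcal E_j(g),\qquad \mathcal E_j(g)=\frac12\int[g(y)-g(x)]^2\,d(\Lambda_j\wedge\Lambda_j^\top).$$

For a finite signed measure $\nu$ of total mass zero, define

$$V_{\mathbf q}(\nu)=2\sup_{g\text{ bounded}}\frac{\nu(g)^2}{\mathcal E_{\mathbf q}(g)},$$

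with $0/0=0$. If this is finite, then $\nu\ll q$ and, by the standard argument recalled in Section A.1,

$$\operatorname{Var}\Big(\frac1N\sum_{i=1}^N\frac{d\nu}{dq}(X_i)\Big)\le\frac{V_{\mathbf q}(\nu)}N\quad\text{for every }N. \tag{3}$$

For $\nu=(f-\Pi(f))\Pi$, the average in (3) is the linearization of (1). If the chain is ergodic, $V_{\mathbf q}(\nu)$ therefore bounds the asymptotic variance of (1) [14].

We now describe the competitors.

**Definition 1.** Fix $L\ge1$ and a finite set $\mathcal A$ of labels. A *particle* is a point $\omega=(x_1,\dots,x_L,a)\in E^L\times\mathcal A$. At stages $t=0,\dots,T$, a *tempering scheme* holds a population $\eta_t=\sum_iW_t^i\delta_{\omega_t^i}$ with positive weights. The number of particles may be random but is bounded. Let $\mathcal F_t$ be the history up to stage $t$, and assume that $\Gamma_t=\mathbb E\eta_t$ is finite.

Initially there are $N_0$ independent particles, each with weight $1/N_0$, a fixed label, and positions drawn from a product $\Pi_{0,1}\otimes\dots\otimes\Pi_{0,L}$ of *reference* distributions. Each later stage has one of two types, fixed in advance.

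* *Free stage.* The new population may be produced in any way such that $\mathbb E[\eta_t\mid\mathcal F_{t-1}]=\eta_{t-1}K_t$. Here $K_t$ is a non-random nonnegative kernel that may change the label and permute the positions, but does not otherwise alter them.
* *Move stage.* Each label is either idle or assigned a pair $(l,j)$. Independently given $\mathcal F_{t-1}$, each non-idle particle draws $y\sim Q_j(x_l,\cdot)$. With probability $\alpha_t(\omega,y)$ it becomes the particle $\omega'$ in which $y$ replaces $x_l$. Weights are unchanged. The function $\alpha_t$ is non-random, and the measure of accepted moves
$$\mathcal J_t(d\omega,d\omega')=\Gamma_{t-1}(d\omega)\,Q_j(x_l,dy)\,\alpha_t(\omega,y)$$
is symmetric in $(\omega,\omega')$.

Free stages cover reweighting, temperature updates, swaps, splitting, killing and adaptively triggered resampling. They need not be reversible. The symmetry of $\mathcal J_t$ is detailed balance for the current intermediate distribution.

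The *effort* $\mu_j(B)$ is the expected number of proposals drawn from $Q_j$ at points of $B$, counted without weights. We append each reference to the list of proposals as an independence proposal $Q_j(x,\cdot)=\Pi_{0,l}$, with effort $\mu_j=N_0\Pi_{0,l}$. The other proposals are called *move proposals*. The *cost* is $n=\sum_j\mu_j(E)$.

**Definition 2.** A *statistic* is a sum $S=\sum_t\eta_t(F_t)$ with non-random $F_t\in L^1(\Gamma_t)$. Its *response* is the signed measure $\nu_S$ on $E$ defined by

$$\nu_S(g)=\sum_t\Gamma_t(F_tG),\qquad G(\omega)=\sum_{l=1}^L\{g(x_l)-\Pi_{0,l}(g)\}. \tag{4}$$

The response is the rate at which $\mathbb ES$ changes when every $\Gamma_t$ is tilted by $e^{\theta G}$. It records what $S$ estimates, as two examples show.

First let $L=1$. Suppose that $\widehat\Gamma(f)=\sum_t\eta_t(b_tf)$, with non-random functions $b_t\ge0$, has mean $\mathcal Z\,\Pi(f)$ for every $f$. This covers AIS, SMC samplers with reversible invariant kernels, and stationary simulated tempering, as well as Algorithm 1. Put $\widehat{\mathcal Z}=\widehat\Gamma(1)$. The error of $\widehat\Gamma(f)/\widehat{\mathcal Z}$ equals $S_f\,\mathcal Z/\widehat{\mathcal Z}$, where $S_f=\widehat\Gamma(f-\Pi(f))/\mathcal Z$. Thus $\operatorname{Var}(S_f)$ is the asymptotic variance when independent runs are pooled. By (4),

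$$\nu_{S_f}=(f-\Pi(f))\,\Pi,\qquad \nu_{\widehat{\mathcal Z}/\mathcal Z}=\Pi-\Pi_{0,1}. \tag{5}$$

Next, stationary parallel tempering has $N_0=1$ and $\Gamma_t=\bigotimes_l\Pi_{0,l}$, for any swap rule that preserves this product. The time average of $\sum_lh_l(x_l)$ has response $g\mapsto\sum_l\operatorname{Cov}_{\Pi_{0,l}}(h_l,g)$. In particular, averaging $f$ over the replica that targets $\Pi$ again gives the response $(f-\Pi(f))\Pi$.

### 2.2 Domination by a single chain

We make one assumption on the proposals.

**Assumption 1.** For each move proposal $Q_j$ there is a Markov kernel $U_j$ from $E^2$ to $E$ such that, for all $x,y$,

$$U_j(x,y,\cdot)=U_j(y,x,\cdot),\qquad\int Q_j(x,dy)\,U_j(x,y,\cdot)=Q_j(x,\cdot).$$

In words, a proposed step can be completed symmetrically by a third point $z$ that is itself distributed as a proposal. This holds in the following cases.

* For $N(x,\Sigma)$ proposals, take $z\sim N((x+y)/2,\,3\Sigma/4)$.
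* For rotation-invariant increments in $d\ge2$, choose $z$ uniformly among the points that make $xyz$ equilateral.
* For random-scan heat-bath updates of finite-valued spins, resample the updated site again. If $y=x$, first draw that site from its conditional law given $y=x$.
* For any proposal with $\rho=Q(x,\{x\})\ge1/3$ at every $x$, choose $z$ uniformly from $\{x,y\}$ when $y\ne x$. Define $U(x,x,\cdot)$ by $2\rho\,U(x,x,\cdot)=(3\rho-1)\delta_x+Q(x,\cdot\setminus\{x\})$.

**Theorem 1.** *Consider a tempering scheme with efforts $\mu_j$ and cost $n$.*

*(a) Under Assumption 1, the trial $q_j=(\mu_j+2\mu_jQ_j)/(3n)$ satisfies*

$$V_{\mathbf q}(\nu_S)\le18\,n\operatorname{Var}(S)\quad\text{for every statistic }S.$$

*(b) If instead every move proposal has $Q_j(x,\{x\})\ge r>0$ for all $x$, the same holds for the trial $q_j=\mu_j/n$, with $2/r$ in place of $18$.*

*Proof.* See Section A.3 in the supplement. ∎

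By (3), Algorithm 1 run for $N\ge n$ steps estimates the same quantity as $S$ with variance at most $18\operatorname{Var}(S)$. It uses each proposal, including each reference, with the same frequency as the scheme. If the scheme makes a non-random number of calls, one run of it also supplies the stationary start. Pick a call uniformly at random. For a move, take its starting point with probability $1/3$ and its proposed point otherwise. For an initial draw, take the point drawn.

**Remark 1.** Some condition on the proposals is necessary. On a finite cycle with the uniform target, alternating the reflections $x\mapsto-x$ and $x\mapsto1-x$ visits every point in turn. This gives statistics with zero variance and nonzero response.

For the usual algorithms the dominating chain is explicit. Let $P_1,\dots,P_J$ be Markov kernels that are reversible for $\Pi_1,\dots,\Pi_J$ and hold with probability at least $1/2$ at every point.

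**Corollary 1.** *Take $Q_j=P_j$. For statistics with a fixed response $\nu$, we have $V_{\mathbf q}(\nu)\le4\liminf n\operatorname{Var}(S)$ in each of the following cases.*

*(i) The scheme is stationary parallel tempering with one step of each $P_j$ per sweep, the number of sweeps tends to infinity, and $q_j=\Pi_j/J$.*

*(ii) The scheme is the SMC sampler along $\Pi_0,\dots,\Pi_J$, with positive bounded incremental weights and multinomial resampling before each move. The number of particles tends to infinity, $Q_0(x,\cdot)=\Pi_0$, and $q_j=\Pi_j/(J+1)$ for $0\le j\le J$.*

*Proof.* See Section A.3 in the supplement. ∎

If the normalizing constants of the $\Pi_j$ are known only within a factor $c$, each $q_j$ is reduced by at most a factor $c^2$. The value of $V_{\mathbf q}$ then grows by at most $c^2$.

For small steps, the constant can be determined exactly. Write $\langle x\rangle=1+\|x\|$. With suprema over bounded 1-Lipschitz functions on $\mathbb R^d$, put

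$$\mathcal W(\nu)=\sup_g\nu(g),\qquad v_0=\sum_l\sup_g\operatorname{Var}_{\Pi_{0,l}}(g).$$

**Theorem 2.** *Let the only move proposal be $N(x,\sigma^2I_d)$.*

*(a) For every tempering scheme with $v_0<\infty$ and every statistic with response $\nu$,*

$$\operatorname{Var}(S)\ge\frac{\big(2\mathcal W(\nu)-\sigma\sqrt d\,|\nu|(\mathbb R^d)\big)_+^2}{\sigma^2n+4N_0v_0}.$$

*(b) Suppose that $\nu$ has mass zero and a density with $|\nu(x)|\le C\langle x\rangle^{-a}$ for some $a>d+1$. For every $\epsilon>0$ there is a trial density $q$, independent of $\sigma$, such that*

$$\limsup_{\sigma\to0}\sigma^2V_q(\nu)\le4\mathcal W(\nu)^2+\epsilon.$$

*Proof.* See Section A.5 in the supplement. ∎

Hence, for such a response, if $\sigma\to0$ and $N_0v_0=o(\sigma^2n)$, no combination of annealing, resampling and swapping improves on the leading constant of the best single chain.

### 2.3 Optimal rates with heavy-tailed targets

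**Assumption 2.** We have $c_1\langle x\rangle^{-\gamma}\le\pi(x)\le c_2\langle x\rangle^{-\gamma}$ on $\mathbb R^d$, where $c_1,c_2>0$, $\gamma=d+m$ and $m>0$.

Fix $0\le k<m$, and let $\mathcal C_k=\{f:|f(x)|\le\langle x\rangle^k\}$. With heavy tails it can pay to accept some bias. We therefore let a scheme aim at any surrogate distribution $\Pi'$ with a finite $k$-th moment. Given statistics $S_f$ with responses $(f-\Pi'(f))\Pi'$, define

$$\mathrm{Err}=\sup_{f\in\mathcal C_k}\big\{[\Pi'(f)-\Pi(f)]^2+\operatorname{Var}(S_f)\big\}^{1/2}.$$

**Theorem 3.** *Suppose that Assumption 2 holds, and let $r_n$ be given by (2).*

*(a) Consider a tempering scheme of cost at most $n$, where $n\ge4$. Suppose that its move proposals satisfy Assumption 1 and $\sup_x\int\|y-x\|^2Q_j(x,dy)\le s^2$. Suppose also that either every reference has second moment at most $s^2$, or $LN_0\le s^2$. Then $\mathrm{Err}\ge c\,r_n$, where $c>0$ depends only on $\pi,k,s$.*

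*(b) Let $\beta=(\gamma-k-1)/\gamma$, $\delta\in(0,1]$ and $R=\delta\sqrt n\ge2$. Run Algorithm 1 for $n$ steps with proposal $N(x,\sigma^2I_d)$, trial $q\propto\pi^\beta e^{-\|x\|/R}$ and weights $w=\pi^{1-\beta}$. Then $\mathrm{Err}\le Cr_n/\delta$, and the self-normalized estimator satisfies*

$$\sup_{f\in\mathcal C_k}\mathbb P\big(|\widetilde\Pi_n(f)-\Pi(f)|>Cr_n/\delta\big)\le C\delta^2.$$

*Here $C$ depends only on $\pi,k,\sigma$. If $m>k+1$, the undamped trial $q\propto\pi^\beta$ also gives $\mathrm{Err}\le Cn^{-1/2}$.*

*Proof.* See Section A.6 in the supplement. ∎

Within this class of schemes, probabilities ($k=0$) can thus be estimated uniformly at rate $n^{-1/2}$ exactly when $\Pi$ has a finite mean. For the Cauchy distribution, the optimal rate is $n^{-1/2}\log n$. For $k=1$, our $\beta$ is the critical value $(\gamma-2)/\gamma$ of [28]. It decreases with $k$, which is consistent with the smaller optimal $\beta$ observed there for $f(x)=\|x\|^2$.

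**Remark 2.** The threshold $\gamma>d+2$ of [28] also has a meaning for general schemes. Suppose that Assumption 1 holds and that $n\operatorname{Var}(S_f)\le\tau\operatorname{Var}_\Pi(f)$ for all bounded $f$, with responses as in (5). Taking $f=g$ in Theorem 1 gives

$$\operatorname{Var}_\Pi(g)\le9\tau\,\mathcal E_{\mathbf q}(g).$$

When $w=d\Pi/dq$ is positive, this says that the continuous-time chain with mean holding time $w$ has spectral gap at least $1/(9\tau)$. If steps and references have bounded second moments, taking $g=\|x\|\wedge R$ and letting $R\to\infty$ shows that $\Pi$ must have finite variance.

### 2.4 Normalizing constants

The same reduction gives bounds that grow with the dimension.

**Corollary 2.** *Consider a scheme with $L=1$, reference $\Pi_0$, and an estimator $\widehat{\mathcal Z}$ as in (5). Let $\xi\ge\Pi_0$ be a $\sigma$-finite measure for which $H=\int\log(d\Pi/d\xi)\,d\Pi$ is defined. Suppose that the move proposals satisfy Assumption 1 and that, for some $A\ge1$,*

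$$\Big\|\max_jQ_jh\Big\|_{L^2(\xi)}\le A\|h\|_{L^2(\xi)}\quad\text{for all }h\ge0.$$

*Then*

$$n\operatorname{Var}(\widehat{\mathcal Z}/\mathcal Z)\ge\frac{(H-3)_+^2}{36(3+\log A)^2}.$$

*Proof.* See Section A.7 in the supplement. ∎

If $\xi$ is a multiple of Lebesgue measure and the proposals are $N(x,\sigma_j^2I_d)$ with arbitrary step sizes, then $A$ can be taken to be an absolute constant. This is Stein's $L^2$ maximal inequality for symmetric diffusion semigroups [22, Chap. III].

For $d$ binary spins with $\xi=\Pi_0$ uniform, every random-scan heat-bath kernel is at most twice the kernel that resamples a random site uniformly, so $A=2$ works. If $H$ is of order $d$, relative variance $\epsilon^2$ then requires at least order $d^2/\epsilon^2$ updates and draws, whatever the path and the resampling rule. Up to logarithmic factors, this is the cost of the annealing algorithm of [21] for rapidly mixing spin systems.

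## 3 Concluding remarks

Under Assumption 1, the variance of a tempering scheme is limited by where it spends its effort. A single Metropolis chain that spends its effort in the same places does nearly as well. Annealing, resampling and swapping can still be valuable for finding those places, for removing initialization bias and for parallel computation. Our comparison does not measure these benefits.

Definition 1 excludes temperature schedules adapted during a run, although the results apply conditionally on a pilot run. It also excludes transport maps, moves that violate detailed balance, and dependent proposals across particles. We do not know the best constant in Theorem 1.

# Supplement

## A Proofs

### A.1 The variance of the single chain

We verify (3). Let $\mathcal T$ be the kernel of Algorithm 1, so that $\mathcal E_{\mathbf q}(g)=\langle g,(I-\mathcal T)g\rangle_q\le2q(g^2)$. If $V_{\mathbf q}(\nu)<\infty$, then $\nu$ is a bounded functional on $L^2(q)$ and has a density $F\in L^2(q)$. Let $\varrho$ be the spectral measure of $F$ under $\mathcal T$. The variational formula for $(I-\mathcal T)^{-1}$ gives $V_{\mathbf q}(\nu)=\int2(1-u)^{-1}\varrho(du)$. On the other hand,

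$$N\operatorname{Var}\Big(\frac1N\sum_iF(X_i)\Big)=\int\Big\{1+2\sum_{i=1}^{N-1}\Big(1-\frac iN\Big)u^i\Big\}\varrho(du).$$

For $u\ge0$, the integrand is at most $(1+u)/(1-u)$. For $u<0$, it is at most $1$, because the sum alternates with decreasing terms. Both bounds are at most $2/(1-u)$. ∎

### A.2 A covariance identity

Let $g$ be bounded. A *score* for $g$ is a family of bounded functions $\phi_j$ on $E^2$, one for each move proposal, such that for all $x,y$,

$$\phi_j(x,y)-\phi_j(y,x)=g(y)-g(x),\qquad\int\phi_j(x,y)\,Q_j(x,dy)=0. \tag{A1}$$

**Proposition 1.** *For every tempering scheme, every statistic $S$ and every score for $g$,*

$$\nu_S(g)^2\le\operatorname{Var}(S)\Big\{N_0\sum_l\operatorname{Var}_{\Pi_{0,l}}(g)+\sum_{j\text{ move}}\int\phi_j(x,y)^2\,\mu_j(dx)Q_j(x,dy)\Big\}.$$

*Proof.* Let $G$ be as in (4), and set $M_0=\sum_iG(\omega_0^i)$. At a free stage, set $M_t=M_{t-1}$. At a move stage, obtain $M_t$ from $M_{t-1}$ by adding $\phi_j(x,y)$ for each proposal $y\sim Q_j(x,\cdot)$ that is made, whether or not it is accepted. These sums do not involve the weights.

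The terms added at each stage are conditionally independent and centered. Hence $M$ is a bounded martingale of mean zero, and $\mathbb EM_T^2$ equals the expression in braces. We claim that

$$\mathbb E[\eta_t(F)M_t]=\Gamma_t(FG)\quad\text{for all }F\in L^1(\Gamma_t). \tag{A2}$$

For $t=0$, this follows from the independence of the initial particles and $\Gamma_0(G)=0$. Assume that it holds at $t-1$.

At a free stage, $\Gamma_t=\Gamma_{t-1}K_t$. Since $G$ ignores labels and the order of positions, $K_t(FG)=G\,K_tF$. Therefore

$$\mathbb E[\eta_t(F)M_t]=\mathbb E[\eta_{t-1}(K_tF)M_{t-1}]=\Gamma_{t-1}(G\,K_tF)=\Gamma_t(FG).$$

At a move stage, let $P$ be the transition kernel of one particle. The symmetry of $\mathcal J_t$ gives $\Gamma_t=\Gamma_{t-1}$, and the induction hypothesis gives

$$\mathbb E[\eta_t(F)M_{t-1}]=\Gamma_t(G\,PF)=\Gamma_t(FG)+\int G(\omega)[F(\omega')-F(\omega)]\,d\mathcal J_t.$$

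In $\mathbb E[\eta_t(F)(M_t-M_{t-1})]$, the terms involving two different particles vanish by conditional independence and centering. Centering also lets us subtract $F(\omega)$ in each remaining term, so that rejected proposals contribute nothing. Thus

$$\mathbb E[\eta_t(F)(M_t-M_{t-1})]=\int\phi_j(x_l,y)[F(\omega')-F(\omega)]\,d\mathcal J_t.$$

By (A1), $G(\omega)+\phi_j(x_l,y)$ is unchanged when $\omega$ and $\omega'$ are exchanged, while $F(\omega')-F(\omega)$ changes sign. The two integrals against $\mathcal J_t$ therefore sum to zero, which proves (A2).

The martingale property now yields

$$\operatorname{Cov}(S,M_T)=\sum_t\mathbb E[\eta_t(F_t)M_t]=\nu_S(g),$$

and the Cauchy–Schwarz inequality completes the proof. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Fix a bounded $g$ and a move proposal. In Steps 1–3 we drop the index $j$ from everything except $\mathcal E_j$. Write $\Delta(x,y)=g(y)-g(x)$.

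*Step 1: Charging the less frequent direction.* Let $\Sigma=\Lambda+\Lambda^\top$ and $\lambda=d\Lambda^\top/d\Sigma\in[0,1]$. Then $\lambda(x,y)+\lambda(y,x)=1$ outside a symmetric null set, on which we set $\lambda=1/2$. The function $\phi_0=\lambda\Delta$ satisfies the first condition in (A1). Since $\Lambda=(1-\lambda)\Sigma$, symmetrization gives

$$\int\phi_0^2\,d\Lambda=\int\lambda^2(1-\lambda)\Delta^2\,d\Sigma=\frac12\int\lambda(1-\lambda)\Delta^2\,d\Sigma\le\mathcal E_j(g). \tag{A3}$$

The last step uses $\Lambda\wedge\Lambda^\top=\min(\lambda,1-\lambda)\Sigma$. It remains to remove the conditional mean $c(x)=\int\phi_0(x,y)Q(x,dy)$ by subtracting a symmetric function.

*Step 2: Centering under Assumption 1.* Set

$$\phi(x,y)=\phi_0(x,y)-c(x)-c(y)+(Uc)(x,y).$$

The correction is symmetric, and $\int\phi(x,y)Q(x,dy)=c(x)-c(x)-Qc(x)+Qc(x)=0$. So (A1) holds. Put

$$a^2=\int\phi_0^2\,\mu(dx)Q(x,dy),\qquad b^2=\int\phi_0^2\,(\mu Q)(dx)Q(x,dy).$$

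We take norms in $L^2(\mu(dx)Q(x,dy))$. The function $\phi_0(x,y)-c(x)$ has norm at most $a$. By Jensen's inequality and Assumption 1, both $c(y)$ and $(Uc)(x,y)$ have squared norm at most $(\mu Q)(c^2)\le b^2$. The definition of the trial and (A3) now give

$$\int\phi^2\,\mu(dx)Q(x,dy)\le(a+2b)^2\le3(a^2+2b^2)=9n\int\phi_0^2\,d\Lambda\le9n\,\mathcal E_j(g).$$

*Step 3: Centering for part (b).* Let $\rho(x)=Q(x,\{x\})\ge r$, and set

$$\phi(x,y)=\phi_0(x,y)-\frac{c(x)}{\rho(x)}\mathbf 1_{\{y=x\}}.$$

Again (A1) holds. Since $\phi_0$ vanishes on the diagonal, $c(x)^2\le(1-\rho(x))\int\phi_0^2\,Q(x,dy)$. Hence

$$\int\phi^2\,Q(x,dy)=\int\phi_0^2\,Q(x,dy)+\frac{c(x)^2}{\rho(x)}\le\frac1r\int\phi_0^2\,Q(x,dy).$$

Integrating against $\mu$ and using (A3) gives the bound $(n/r)\,\mathcal E_j(g)$.

*Step 4: Conclusion.* For the independence proposal $\Pi_{0,l}$, both trials have $q_j=N_0\Pi_{0,l}/n$. Hence $N_0\operatorname{Var}_{\Pi_{0,l}}(g)=n\,\mathcal E_j(g)$. In case (a), Proposition 1 gives

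$$\nu_S(g)^2\le9n\operatorname{Var}(S)\,\mathcal E_{\mathbf q}(g). \tag{A4}$$

In case (b), the same holds with $1/r$ in place of $9$. The trial depends on neither $g$ nor $S$, so taking the supremum over $g$ proves the theorem. ∎

*Proof of Corollary 1.* Regard $P_j$ as a proposal that is always accepted. In case (i), after $t$ sweeps we have $\mu_j=t\Pi_j$ and $n=J(t+1)$, and the share of the references in the cost tends to zero. In case (ii), the unweighted empirical measure before the $j$-th move converges in probability to $\Pi_j$ on each bounded function [6].

In both cases, $\mu_j/n\to q_j$ on bounded functions. The Dirichlet form of the trial $(\mu_j/n)_j$ is at most

$$\frac1{2n}\sum_j\int\Delta^2\,\mu_j(dx)Q_j(x,dy).$$

This converges to $\mathcal E_{\mathbf q}(g)$, because each $q_j(dx)Q_j(x,dy)$ is symmetric. Apply Theorem 1(b) with $r=1/2$ to a fixed $g$, pass to the limit, and take the supremum over $g$. ∎

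### A.4 Upper bounds for random-walk Metropolis

Let $\nu$ have mass zero and a density, also denoted $\nu$. We call $\zeta\ge0$ a *flow bound* for $\nu$ if $|\nu(h)|\le\int\zeta\|\nabla h\|\,dx$ for all bounded smooth $h$ with bounded gradient.

**Lemma 1.** *Let $q$ be a probability density with $|\log q(x)-\log q(y)|\le B_0+B_1\|x-y\|$, and let $\zeta$ be a flow bound for $\nu$. For the proposal $Q(x,\cdot)=N(x,\sigma^2I_d)$,*

$$V_q(\nu)\le\frac{4e^{B_0}D_\sigma}{\sigma^2}\int\frac{(\zeta+\sigma|\nu|)^2}{q}\,dx,$$

*where $D_\sigma=\max\{\mathbb Ee^{B_1\sigma\|Z\|},\ \mathbb E[Z_1^2e^{B_1\sigma\|Z\|}]\}$ and $Z\sim N(0,I_d)$.*

*Proof.* For bounded $g$, define

$$v(x)=\mathbb E\big[e^{-B_1\sigma\|Z\|}\{g(x+\sigma Z)-g(x)\}^2\big].$$

Since $q(x)\wedge q(x+\sigma Z)\ge q(x)e^{-B_0-B_1\sigma\|Z\|}$, we have $\int qv\le2e^{B_0}\mathcal E_q(g)$. Next,

$$\nabla Qg(x)=\sigma^{-1}\mathbb E\big[Z\{g(x+\sigma Z)-g(x)\}\big].$$

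Cauchy–Schwarz gives $\sigma\|\nabla Qg\|\le\sqrt{D_\sigma v}$, and likewise $|g-Qg|\le\sqrt{D_\sigma v}$. Therefore

$$|\nu(g)|\le|\nu(Qg)|+|\nu(g-Qg)|\le\frac{\sqrt{D_\sigma}}{\sigma}\int(\zeta+\sigma|\nu|)\sqrt v\,dx.$$

One more application of Cauchy–Schwarz, with weight $q$, proves the claim. ∎

**Lemma 2.** *Let $a>d$ and $0\le b\le1$. If $\nu$ has mass zero and $|\nu(x)|\le\langle x\rangle^{-a}e^{-b\|x\|}$, then $C\langle x\rangle^{1-a}e^{-b\|x\|}$ is a flow bound for $\nu$, with $C=C(a,d)$.*

*Proof.* Fix $u$ in the unit ball and write $\nu(h)=\int\nu(x)\{h(x)-h(u)\}\,dx$. Integrate $\nabla h$ along rays from $u$ and use polar coordinates. With $\theta=(z-u)/\|z-u\|$, this gives

$$|\nu(h)|\le\int\frac{\|\nabla h(z)\|}{\|z-u\|^{d-1}}\int_{\|z-u\|}^\infty|\nu(u+t\theta)|\,t^{d-1}\,dt\,dz.$$

Since $\|u\|\le1$ and $a>d$, the inner integral is at most $C\langle z\rangle^{d-a}e^{-b\|z\|}$. The average of $\|z-u\|^{1-d}$ over $u$ in the unit ball is at most $C\langle z\rangle^{1-d}$. Averaging the displayed inequality over $u$ finishes the proof. ∎

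### A.5 Proof of Theorem 2

*Part (a).* Let $g$ be bounded and 1-Lipschitz. Then $\phi(x,y)=g(y)-Qg(x)$ is a score for the 2-Lipschitz function $g+Qg$. The Gaussian Poincaré inequality gives $\int\phi^2Q(x,dy)\le\sigma^2$. By Proposition 1,

$$\nu(g+Qg)^2\le\operatorname{Var}(S)\,(4N_0v_0+\sigma^2n).$$

Since $|Qg-g|\le\sigma\sqrt d$, we have $\nu(g+Qg)\ge2\nu(g)-\sigma\sqrt d\,|\nu|(\mathbb R^d)$. Take the supremum over $g$.

*Part (b).* Choose $a'\in(d+1,a)$, so that $\psi(x)=\langle x\rangle^{1-a'}$ is integrable. Fix $\kappa>0$. The constants $C$ below do not depend on $\kappa$.

Cut off the far tail of $\nu$ and spread its net mass over the unit ball. This gives $\nu=\nu_1+\nu_2$, where both parts have mass zero, $\nu_1$ is bounded with compact support, and $|\nu_2|\le\kappa\langle x\rangle^{-a'}$. By Lemma 2, $C\kappa\psi$ is a flow bound for $\nu_2$. In particular, $\mathcal W(\nu_1)\le\mathcal W(\nu)+C\kappa$.

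Take an optimal coupling of the positive and negative parts of $\nu_1$. Let $\vartheta$ be the measure obtained by integrating arc length on the segment $[x,y]$ against this coupling. It has compact support and, by Kantorovich–Rubinstein duality, mass $\mathcal W(\nu_1)$. Moreover, $|\nu_1(h)|\le\int\|\nabla h\|\,d\vartheta$.

Let $\chi$ be a smooth even probability density supported in a ball of radius $t\le1$, and let $K$ be the 1-neighborhood of the support of $\nu_1$. Then

$$|\nu_1(\chi*h)|\le\int(\vartheta*\chi)\|\nabla h\|\,dx,\qquad|\nu_1(h-\chi*h)|\le t\|\nu_1\|_\infty\int_K\|\nabla h\|\,dx.$$

Choose $t$ so small that $t\|\nu_1\|_\infty\mathbf 1_K\le\kappa\psi$. Then $\zeta=\vartheta*\chi+C\kappa\psi$ is a flow bound for $\nu$, and $\int\zeta\le\mathcal W(\nu)+C\kappa$.

The function $\log\zeta$ is Lipschitz, since $\vartheta*\chi$ is smooth with compact support and $\log\psi$ is Lipschitz. Also $|\nu|/\zeta$ is bounded. Apply Lemma 1 with $q=\zeta/\int\zeta$ and $B_0=0$. Since $D_\sigma\to1$ as $\sigma\to0$,

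$$\limsup_{\sigma\to0}\sigma^2V_q(\nu)\le4\Big(\int\zeta\Big)^2\le4\{\mathcal W(\nu)+C\kappa\}^2.$$

Taking $\kappa$ small proves the claim. ∎

### A.6 Proof of Theorem 3

Put $I_R=\int\langle x\rangle^{k+1-\gamma}e^{-\|x\|/R}\,dx$. Integration in polar coordinates shows that, uniformly in $R\ge2$,

$$I_R\asymp\int\langle x\rangle^k(\|x\|\wedge R)\,d\Pi\asymp\int_{\|x\|>2}\langle x\rangle^k(\|x\|\wedge R)\,d\Pi\asymp R\,r_{R^2}. \tag{A5}$$

Indeed, each expression has order $1$, $\log R$ or $R^{k+1-m}$ in the three cases of (2). In particular, $I_{2R}\le CI_R$ and $I_R\le CR$.

*Step 1: The lower bound.* Let $R=\sqrt n$ and $g(x)=\|x\|\wedge R$. Let $n'\le n$ be the cost of the scheme, and let $\mathbf q$ be the trial of Theorem 1(a). The move proposals contribute at most $ns^2/2$ to $n'\mathcal E_{\mathbf q}(g)$. The references contribute $N_0\sum_l\operatorname{Var}_{\Pi_{0,l}}(g)$, which is at most $ns^2$ under either condition in the theorem. So (A4) gives

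$$|\operatorname{Cov}_{\Pi'}(f,g)|\le4sR\cdot\mathrm{Err}\quad\text{for all }f\in\mathcal C_k.$$

Choose

$$f=a_1\langle x\rangle^k\mathbf 1_{\{\|x\|>2\}}-a_2\mathbf 1_{\{\|x\|\le1\}},$$

where $a_1,a_2\in(0,1]$ depend only on $\pi,k$ and make $\Pi(f)=0$. We have $f(g-1)\ge0$ on the unit ball, and $g-1\ge g/2$ where $\|x\|>2$. Hence (A5) gives $\Pi(fg)=\Pi(f(g-1))\ge cRr_n$.

Both $f$ and $fg/R$ belong to $\mathcal C_k$. Thus $|\Pi'(f)|\le\mathrm{Err}$ and $|\Pi'(fg)-\Pi(fg)|\le R\cdot\mathrm{Err}$. Since $0\le g\le R$,

$$\operatorname{Cov}_{\Pi'}(f,g)\ge cRr_n-2R\cdot\mathrm{Err}.$$

Comparing the two bounds gives $\mathrm{Err}\ge cr_n/(2+4s)$, which proves (a).

*Step 2: A bound for the damped trial.* Now let $R=\delta\sqrt n$, and let $q$ be as in (b). Then

$$q(x)\asymp I_R^{-1}\langle x\rangle^{k+1-\gamma}e^{-\|x\|/R},$$

and Lemma 1 applies with $B_0,B_1$ independent of $R$. Suppose that $\nu$ has mass zero and

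$$|\nu(x)|\le B\langle x\rangle^{k-\gamma}e^{-3\|x\|/(4R)}. \tag{A6}$$

Since $\gamma-k>d$, Lemma 2 provides the flow bound $CB\langle x\rangle^{k+1-\gamma}e^{-3\|x\|/(4R)}$. Lemma 1 then yields

$$V_q(\nu)\le CB^2I_RI_{2R}\le CB^2I_R^2. \tag{A7}$$

*Step 3: Bias and variance.* The weights $\pi^{1-\beta}$ turn $q$ into the surrogate $\Pi'\propto e^{-\|x\|/R}\,\Pi$, whose normalizing constant is bounded below for $R\ge2$. For $f\in\mathcal C_k$, (A5) and the monotonicity of $I_R$ give

$$|\Pi'(f)-\Pi(f)|\le C\int\langle x\rangle^k\big(1-e^{-\|x\|/R}\big)\,d\Pi\le\frac{CI_R}{R}\le\frac{CI_{\sqrt n}}{\delta\sqrt n}\le\frac{Cr_n}{\delta}.$$

Write $\widetilde\Pi_n(f)-\Pi'(f)=S_f/D$, where

$$S_f=\frac1n\sum_i\{f(X_i)-\Pi'(f)\}\frac{d\Pi'}{dq}(X_i),\qquad D=\frac1n\sum_i\frac{d\Pi'}{dq}(X_i).$$

The measure $(f-\Pi'(f))\Pi'$ satisfies (A6) with $B=C$. By (3) and (A7), $\operatorname{Var}(S_f)\le CI_R^2/n\le Cr_n^2$. Hence $\mathrm{Err}\le Cr_n/\delta$.

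If $m>k+1$, then $I_\infty<\infty$. The same argument applies with $R=\infty$, and there is no bias.

*Step 4: The denominator.* We have $\langle x\rangle e^{-\|x\|/(4R)}\le4R$ and $I_R\le CR$. Therefore $\Pi'-q$ satisfies (A6) with $B=CR/I_R$. By (3) and (A7), $\operatorname{Var}(D)\le CR^2/n=C\delta^2$.

Since $\mathbb ED=1$ and $\mathbb ES_f=0$, Chebyshev's inequality shows that $D\ge1/2$ and $|S_f|\le r_n/\delta$ outside an event of probability at most $C\delta^2$. Together with the bias bound, this proves (b). ∎

### A.7 Proof of Corollary 2

We build a test function by the iteration of Rubio de Francia [20]. Let $\mathcal Mh=\max_jQ_jh$, with the maximum over move proposals, and set

$$h=\sum_{i\ge0}(2A)^{-i}\mathcal M^i\sqrt{d\Pi/d\xi}.$$

Then $h\ge\sqrt{d\Pi/d\xi}$, $\|h\|_{L^2(\xi)}\le2$, and $Q_jh\le2Ah$ everywhere. For $b>0$, let $g=\log(1+h\wedge b)$. This function is bounded and satisfies $Q_je^g\le2Ae^g$.

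Put $a=\log(2A)$. By Markov's inequality, a proposal increases $g$ by more than $t$ with probability at most $e^{a-t}$. Hence

$$\int[g(y)-g(x)]_+^2\,Q_j(x,dy)\le a^2+2a+2\le(a+2)^2.$$

Since $\Lambda_j\wedge\Lambda_j^\top$ is symmetric and at most $\Lambda_j$,

$$\mathcal E_j(g)\le\int[g(y)-g(x)]_+^2\,d\Lambda_j\le(a+2)^2q_j(E).$$

The same final bound holds for the reference, because $\operatorname{Var}_{\Pi_0}(g)\le\xi(h^2)\le4$. Thus $\mathcal E_{\mathbf q}(g)\le(3+\log A)^2$ for the trial of Theorem 1(a).

Finally, $\Pi_0(g)\le\log(1+\Pi_0(h))\le\log3<3/2$, while $\Pi(g)$ increases to $\Pi(\log(1+h))\ge H/2$ as $b\to\infty$. By (5), the response of $\widehat{\mathcal Z}/\mathcal Z$ is $\Pi-\Pi_0$. Substituting $g$ in (A4) and letting $b\to\infty$ gives

$$\frac{(H-3)_+^2}{4}\le9n\operatorname{Var}(\widehat{\mathcal Z}/\mathcal Z)\,(3+\log A)^2,$$

as claimed. ∎
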